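\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tb}{\bar{\theta}}
\newcommand{\Wb}{\overline{W}}

\title{\huge \bf Optimal ordering of transmissions for zero-delay function computation under symmetric Markov dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the repeated computation of a symmetric function in a collocated network whose Boolean measurements evolve as a Markov chain. In each slot, all nodes must learn the current value of the function, with zero error and before the next measurements arrive. A transmission then helps to determine the present value, and also tells the network whom to ask later. We solve this problem in two settings where the dynamics treat all nodes alike. In both, optimality is among all collision-free interactive strategies.

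First, each node has one measurement per slot and the function is a fixed threshold. A move-to-front rule then minimizes the number of bits, in the stochastic order and for every horizon. The nodes may be dependent and their statistics unknown. We need the initial distribution to respect a known ranking of the nodes, and any two nodes with different values to be no more likely to exchange them than to keep them.

Second, each node has a block of independent streams, and the nodes are independent with a common, strictly positive transition matrix. We find the optimal asymptotic rate for every sequence of symmetric functions. The rate in each slot is an explicit one-dimensional integral. It is approached by applying a rank rule to the posterior probabilities in small steps.
\end{abstract}

\section{INTRODUCTION}
A sensor network is seldom deployed to answer a question once. An alarm system must decide, slot after slot, whether enough of its sensors have been triggered, and it cannot wait for later readings. These readings are strongly correlated. A sensor that was triggered a moment ago is probably still triggered, and sensors that watch the same phenomenon tend to agree. An efficient strategy should use this correlation as well as the structure of the function.

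Correlation over time changes the nature of the problem. To save bits, a strategy lets some nodes stay silent. The network's knowledge of those nodes then becomes stale, and later slots become more expensive. It may therefore pay to choose a speaker who is worse for the present slot, or to go on transmitting after the function is known. This conflict between exploration and exploitation is typical of restless bandit problems, which rarely have exact solutions.

For one instance with independent measurements, Kowshik and Kumar \cite{KK} found a simple answer in collocated networks. To decide whether at least $\theta$ nodes hold a $1$, the node with the $\theta$th largest probability of holding a $1$ should speak first. They left open the extensions to correlated measurements and to blocks of measurements. We take up both questions for measurements with memory.

With one measurement per node per slot, we prove that the following rule is optimal for a fixed threshold $\theta$. The nodes are kept in a list. The node in position $\theta$ speaks, and moves to the front if it says $1$ and to the back if it says $0$. The list is carried over from slot to slot. We assume that the initial distribution is consistent with the initial list, and that the dynamics are permutation invariant and persistent, in a sense defined below. This covers identical positively correlated chains, epidemics and spin systems on the complete graph, and such systems driven by a hidden environment. The rule uses none of their parameters, yet no strategy that knows them can do better.

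With a block of streams at each node, a node can reveal a fraction of a bit about a measurement, and there are many more strategies. For independent nodes with a common two-state transition matrix, we determine the optimal asymptotic rate exactly. Here the function can be any symmetric function, it can change from slot to slot, and the correlation in time can have either sign. The optimal rule again selects the node of rank $\theta$, but lets it move its posterior probability by only a small step. Although the posteriors range over an $n$-dimensional cube, the rate reduces to an integral over a family of Markov chains with $O(n^2)$ states.

Thus exploration never pays in either setting. We prove this without solving the dynamic program, by finding a few inequalities that are preserved both by the rule and by the dynamics. Section \ref{sec_single} treats a single stream, and gives examples in which exploration does pay once our assumptions are dropped. Section \ref{sec_block} treats blocks. The lemmas are proved in the Appendix.

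\section{RELATED WORK}
The model of collision-free computation in collocated networks comes from \cite{GK}. The rule of \cite{KK} is also the unit cost case of the optimal test for $k$-out-of-$n$ systems \cite{BenDov,SB}. From that literature we take the idea of treating the two values of the function separately; see \cite{BU} and the survey \cite{Unl}. For an arbitrary joint distribution, even one instance of the OR function contains the min-sum set cover problem and is NP-hard \cite{FLT}, so some structure must be assumed. Repeated testing of fresh instances with unknown probabilities is studied in \cite{Semi}. There, earlier instances are useful only for learning the parameters.

The closest precedent for our first theorem is the optimality of myopic sensing for independent, identical, positively correlated channels \cite{ZKL,Ahmad}. In that problem one channel is observed per slot. Our induction is modelled on that of \cite{Ahmad}, which pairs an inequality for adjacent exchanges in a list with a bound of one on the effect of a long move. In our problem the number of observations is itself the cost, the search may be for ones or for zeros, and the nodes may be dependent. To handle dependence we use the functions decreasing in transposition of \cite{HPS}, together with their composition property.

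For blocks without memory, the rule of \cite{KK} with Huffman coding is optimal within a restricted class of strategies \cite{KK2}. The unrestricted rate is characterized in \cite{MI,MIG} through a least separately concave majorant, and we use that method of proving a converse. The rate is evaluated in \cite{MI} for the AND of two bits. The information complexity of AND is studied in \cite{BGPW,FHLY}. Our small-step rule is a discrete form of ``run the middle'', which is shown in \cite{JWW} to decide the majority of three diffusions fastest; see \cite{Gross} for the OR function. The commutation of moves used in its analysis goes back to \cite{DF}. None of these works treats measurements that evolve between computations. Our model of blocks that are coded slot by slot follows the sequential coding model of \cite{VB}.

\section{Optimal ordering for single stream computation}\label{sec_single}
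There are $n \geq 2$ nodes, and in slot $t$ node $i$ observes $X_i(t) \in \{0,1\}$. Every transmitted bit is heard by all. Strategies are \textit{collision-free}: the bits sent so far, in this slot and earlier ones, determine whether the slot is over and, if it is not, who sends the next bit. That bit may be any function of the earlier bits and of the sender's measurements up to the current slot. At the end of each slot, every node must output the function of the current measurements. The outputs must be correct for every sequence of measurements. A randomized strategy is a mixture of deterministic ones, so we consider only the latter.

The measurement sequences that produce a given transcript form a product set, with one factor for each node. On this set the outputs of nodes $1$ and $2$ agree, and they depend on different factors. Hence they are constant, and the transcript alone determines the function.

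\textbf{Notation:} We write $\X(t) = (X_1(t), \ldots, X_n(t))$. For a binary word $x$, the number of ones is $|x|$, and $x^{ij}$ is $x$ with coordinates $i$ and $j$ exchanged. Juxtaposition denotes concatenation, and $1^k$ is a run of $k$ ones. For $1 \leq \theta \leq n$, the threshold function $\Pi_\theta(x)$ is $1$ if $|x| \geq \theta$ and $0$ otherwise. We put $\tb = n - \theta + 1$, the number of zeros that force the value $0$.

\subsection{Optimal ordering for a fixed threshold function}
\begin{definition}[Ordered distributions]
For a distribution $\mu$ on $\{0,1\}^n$, write $i \succeq j$ if $\mu(x) \geq \mu(x^{ij})$ for every $x$ with $x_i = 1$ and $x_j = 0$. We call $\mu$ \textit{ordered} if $i \succeq j$ for all $i < j$.
\end{definition}

Independent bits with probabilities $p_1 \geq \cdots \geq p_n$ are ordered. So are all exchangeable distributions, and all mixtures of ordered distributions. Another example is $X_i = 1\{Y_i \geq c_i\}$, where the signals $Y_i$ are exchangeable and $c_1 \leq \cdots \leq c_n$.

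\begin{definition}[Persistent dynamics]
A transition kernel $K$ on $\{0,1\}^n$ is \textit{persistent} if $K(\sigma x, \sigma y) = K(x,y)$ for every permutation $\sigma$ of the nodes, and $i \succeq j$ under $K(x, \cdot)$ whenever $x_i = 1$ and $x_j = 0$.
\end{definition}

Independent copies of a two-state chain are persistent if $P(1 \to 1) \geq P(0 \to 1)$, and these probabilities may also depend on $|x|$. A permutation invariant kernel that changes at most one coordinate is persistent. By (\ref{eq_comp}) in the Appendix, so is a product of persistent kernels. Passing to a limit, the definition covers every permutation invariant chain in continuous time that flips one node at a time, sampled at fixed times.

\begin{definition}[List rule]
The nodes are kept in a list, initially $1, \ldots, n$. The node in position $\theta$ broadcasts its current measurement. It moves to the front if this is $1$, and to the back if it is $0$. The slot ends when the node in position $\theta$ has already spoken in that slot. The next slot starts from the resulting list.
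\end{definition}

A slot ends exactly when $\theta$ ones or $\tb$ zeros have been heard, so the rule computes $\Pi_\theta$.

\begin{theorem}\label{thm_single}
Suppose that, conditionally on some random environment $\Omega$, the distribution of $\X(1)$ is ordered and $\X(1), \X(2), \ldots$ is a Markov chain with persistent kernels $K_1, K_2, \ldots$. Let $S^*_T$ be the number of bits sent by the list rule in the first $T$ slots. Let $S_T$ be the number sent by any strategy that computes $\Pi_\theta$ in every slot. Then
\begin{displaymath}
P(S^*_T > s) \leq P(S_T > s) \quad \textrm{for all } T \textrm{ and } s.
\end{displaymath}
\end{theorem}

In particular the list rule minimizes the expected total cost, the expected discounted cost and the long-run expected cost per slot. The theorem of \cite{KK} is the case of one slot and independent nodes.

\textbf{Proof:} The rule does not depend on $\Omega$, so we may condition on $\Omega$. Fix $T$ and a nondecreasing function $\phi$. We show that $E\phi(S^*_T) \leq E\phi(S_T)$.

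We first describe one slot of the list rule. Let the \textit{word} be the current measurements, read in the order of the list. Suppose that $k$ ones and $z$ zeros have been heard and the slot is not over. By induction, the past speakers and the next speaker occupy positions $\theta - k, \ldots, \theta + z$ of the list as it stood at the start of the slot. If the slot ends with $\theta$ ones, the speakers fill the first $\theta + z$ positions. The last of these holds a $1$, since a $0$ there would have extended the interval. The other case is the mirror image.

Thus a slot that starts with the word $x$ costs $c(x)$ bits and leaves the word $\Phi(x)$, as follows. If $|x| \geq \theta$, write $x = uv$, where $u$ is the shortest prefix with $\theta$ ones. If $u$ has $z$ zeros, then
\begin{equation}\label{eq_high}
c(x) = \theta + z, \qquad \Phi(x) = 1^\theta v\, 0^z.
\end{equation}
If $|x| < \theta$, write $x = vu$, where $u$ is the shortest suffix with $\tb$ zeros. If $u$ has $k$ ones, then
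\begin{equation}\label{eq_low}
c(x) = \tb + k, \qquad \Phi(x) = 1^k v\, 0^{\tb}.
\end{equation}
Define $\Wb_T(x,s) = \phi(s)$ and
\begin{align*}
W_t(x,s) &= \Wb_t(\Phi(x), s + c(x)), \\
\Wb_t(x,s) &= \sum_y K_t(x,y)\, W_{t+1}(y,s) \qquad (t < T).
\end{align*}
Since the kernels are permutation invariant, $E\phi(S^*_T) = E\,W_1(\X(1), 0)$.

\begin{lemma}\label{lem_ineq}
Each $F \in \{W_t, \Wb_t\}$ has the following properties, for all bits $b$ and all words $u, v, w$ of the right total length.
\begin{itemize}
\item[(a)] $F(x,s)$ is nondecreasing in $s$.
\item[(b)] $F(u10v, s) \leq F(u01v, s)$.
\item[(c)] $F(ubvw, s) \leq F(uvbw, s+1)$ if $u$ has length at least $\theta$.
\item[(d)] $F(wvbu, s) \leq F(wbvu, s+1)$ if $u$ has length at least $\tb$.
\end{itemize}
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_ineq}.

Now take any strategy. We simulate it by \textit{polling}. When node $i$ is about to speak for the first time in slot $t$, we pay one unit and learn all of $X_i(1), \ldots, X_i(t)$. This determines every transmitted bit, and the number of polls is at most $S_T$. The current measurements of the silent nodes can be changed without affecting the transcript. Hence each slot must poll at least $\theta$ ones or at least $\tb$ zeros.

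For the analysis we keep a list here too. It starts as $1, \ldots, n$, and each polled node moves to the front or the back according to its current value.

\begin{lemma}\label{lem_order}
At any moment in slot $t$, consider the distribution of $\X(t)$ given the results of all polls so far. If $i$ precedes $j$ in the list, then $i \succeq j$.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_order}.

Suppose that $s$ polls have been made in all, and that those of slot $t$ have found $k$ ones and $z$ zeros. The word is then $1^k y\, 0^z$, where $y$ is unknown. Define
\begin{displaymath}
\Psi(y,k,z,s) = W_t(1^k y\, 0^z,\ s - d),
\end{displaymath}
where $d = \min(k, \theta)$ if $k + |y| \geq \theta$, and $d = \min(z, \tb)$ otherwise. Subtracting $d$ avoids charging a second time for nodes that have already been heard.

\begin{lemma}\label{lem_poll}
Given the results of all earlier polls, the next poll does not decrease the expected value of $\Psi$.
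\end{lemma}
\textbf{Proof:} See Appendix \ref{app_poll}.

At the start of slot $t$ we have $\Psi = W_t(x,s)$, where $x$ is the word. At the end of the slot, $k \geq \theta$ or $z \geq \tb$, so (\ref{eq_high}) and (\ref{eq_low}) give $\Psi = \Wb_t(x,s)$ for the word and count at that time. By the definition of $\Wb_t$, passing to the next slot leaves $E\Psi$ unchanged. Hence $E\Psi$ never decreases. It starts at $E\phi(S^*_T)$ and ends at no more than $E\phi(S_T)$. $\Box$

\subsection{Examples where exploration pays}
The assumptions of a fixed threshold, of persistence and of permutation invariance cannot simply be omitted. In the following examples, no strategy is optimal for both $T = 1$ and $T = 2$.

Let $n = 4$, and let $\X(1)$ have a single zero, placed uniformly among nodes $2$, $3$ and $4$. This distribution is ordered. The first slot requires the OR function. In the second slot, either the measurements are unchanged and AND is required, or they all flip and OR is required again. The first slot costs one bit only if node $1$ alone speaks. The second slot must then find the exceptional node, for an expected total of at least $3$ bits. If node $4$ speaks first, the total is $4/3 + 4/3 < 3$.

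Next let $n = 2$, with OR in both slots and independent initial bits of means $0.6$ and $0.5$. Node $1$ then receives a fresh fair bit, while node $2$ keeps its value. The best strategy for the first slot starts with node $1$ and leads to a total of at least $1.4 + 1.4$. Starting with node $2$ gives $1.5 + 1.25$.

\section{Optimal ordering for block computation with memory}\label{sec_block}
Now each node observes $N$ streams, and so receives a block of $N$ measurements in each slot. The $nN$ streams are independent Markov chains. Those of node $i$ start from $1$ with probability $p_i \in (0,1)$. A stream with value $b$ in slot $t$ has value $1$ in slot $t+1$ with probability $\tau_t(b) \in (0,1)$, the same for all nodes. In slot $t$ a symmetric function $f_t$ of the $n$ nodes' measurements is required for each of the $N$ stream indices. Strategies are as in Section \ref{sec_single}, and a bit may depend on all of the sender's streams up to the current slot. Let $C_N(T)$ be the minimum expected number of bits for the first $T$ slots.

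\textbf{Notation:} We extend $\tau_t$ affinely to $[0,1]$ and apply it to vectors coordinatewise. The marginals in slot $t$ are given by $p(1) = (p_1, \ldots, p_n)$ and $p(t+1) = \tau_t(p(t))$. The binary entropy function is $h$, and $h(x) = \sum_i h(x_i)$ for a vector $x$.

\subsection{The pivot rule and its rate}
A \textit{state} is a vector $x \in [0,1]^n$ of posterior probabilities. An integer $\theta$ is a \textit{jump} of a symmetric function $f$ if $f$ differs on inputs with $\theta - 1$ ones and inputs with $\theta$ ones. The jump is \textit{open} at $x$ if the $\theta$th largest coordinate of $x$ lies in $(0,1)$. A state is \textit{settled} if no jump is open. Equivalently, $f$ is constant on the support of the product distribution with marginals $x$.

\begin{definition}[Pivot rule]
Let $G \subset [0,1]$ be a finite grid containing $0$, $1$ and the coordinates of the initial state. While the state is not settled, take the smallest open jump $\theta$. The $\theta$th largest coordinate $g$ is the \textit{pivot}. The first node whose coordinate equals $g$ sends a random message that moves this coordinate to one of its neighbors $g^- < g < g^+$ in $G$.
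\end{definition}

Explicitly, let $\gamma = (g - g^-)/(g^+ - g^-)$. The node says ``up'' with probability $\gamma g^+/g$ if its current measurement is $1$, and with probability $\gamma(1 - g^+)/(1 - g)$ if it is $0$. Each coordinate performs a martingale walk on $G$ that is absorbed at $0$ and $1$, so the rule stops almost surely.

The rate of this rule is expressed through a simpler process. To \textit{round} a state at level $a \in (0,1)$, replace each coordinate in $[0,a]$ by $0$ or $a$, and each coordinate in $[a,1]$ by $a$ or $1$. This is done independently for the different coordinates, and so as to preserve means.

\begin{definition}[Three-level experiment]
Given $t$ and $a \in (0,1)$, put $a_t = a$. Going backwards, put $a_s = \tau_s^{-1}(a_{s+1})$ for as long as $s \geq 1$ and $a_{s+1}$ lies strictly between $\tau_s(0)$ and $\tau_s(1)$. Let $t_0$ be the earliest slot that receives a level. Start from the state $p(t_0)$, and for $s = t_0, \ldots, t$ do the following.
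\begin{enumerate}
\item Round the state at level $a_s$.
\item While the state is not settled for $f_s$, \textit{query} a coordinate equal to $a_s$. That is, replace it by a Bernoulli variable of mean $a_s$.
\item If $s < t$, apply $\tau_s$.
\end{enumerate}
Let $Q_t(a)$ be the expected number of queries made when $s = t$.
\end{definition}

Only the numbers of coordinates at the three levels matter. So $Q_t(a)$ is computed from a Markov chain with $\binom{n+2}{2}$ states.

\begin{theorem}\label{thm_block}
For independent streams with common transition probabilities as above, and any symmetric functions $f_1, \ldots, f_T$, let
\begin{equation}\label{eq_rate}
r_t = \log_2 e \int_0^1 Q_t(a)\, da.
\end{equation}
Then $C_N(T) \geq N \sum_{t \leq T} r_t$ for every $N$, and
\begin{displaymath}
\lim_{N \to \infty} \frac{C_N(T)}{N} = \sum_{t \leq T} r_t.
\end{displaymath}
The limit is approached by block codes for the pivot rule on increasingly fine grids.
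\end{theorem}

Note that $r_t$ does not depend on $T$, or on the functions and transition probabilities that come after slot $t$.

\textbf{Proof:} We first compare processes of states for one stream index, and then relate them to block codes.

A \textit{posterior process} starts from $\xi(1) = p(1)$. In slot $t$ it moves from $\xi(t)$ to a state $\zeta(t)$ that is settled for $f_t$. It does so by an almost surely finite number of martingale steps, each changing one coordinate that is chosen as a function of the past. The next slot starts from $\xi(t+1) = \tau_t(\zeta(t))$. The cost of slot $t$ is
\begin{displaymath}
J_t = E[h(\xi(t)) - h(\zeta(t))].
\end{displaymath}

Call a family of finite grids $\mathcal{G} = (G_1, \ldots, G_T)$ \textit{admissible} if each $G_t$ contains $0$ and $1$, $G_1$ contains every $p_i$, $\tau_t(G_t) \subseteq G_{t+1}$, and $\tau_t^{-1}(G_{t+1}) \subseteq G_t$ whenever $\tau_t$ is not constant. Any family of finite grids can be enlarged to an admissible one. To do so, add the required points, then add preimages going backwards in $t$, and then add images going forwards. Running the pivot rule on $G_t$ in slot $t$ gives a posterior process, whose costs we denote by $J_t^{\mathcal{G}}$.

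Call a function on $G^n$ \textit{separately concave} if it is concave in each coordinate when the others are fixed.

\begin{lemma}\label{lem_concave}
Let $U$ be symmetric and separately concave on $G_t^n$. Let $P_tU(x)$ be the expected value of $U$ at the state where the pivot rule for $f_t$, started from $x$, stops. Then $P_tU$ is symmetric and separately concave.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_concave}.

\begin{lemma}\label{lem_eval}
If $\mathcal{G}$ is admissible and consecutive points of $G_t$ differ by at most $\delta < 1/16$, then $|J_t^{\mathcal{G}} - r_t| \leq 8 n \sqrt{\delta}\, \log_2 e$.
\end{lemma}
\textbf{Proof:} See Appendix \ref{app_eval}.

\textit{The pivot rule is the best posterior process.} Let $\lambda$ be the slope of $\tau_t$. For $x \in (0,1)$, one of $\tau_t(x)$ and $1 - \tau_t(x)$ is at least $|\lambda| x$ and the other is at least $|\lambda|(1-x)$. Hence
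\begin{displaymath}
\frac{\lambda^2}{\tau_t(x)(1 - \tau_t(x))} \leq \frac{1}{x(1-x)},
\end{displaymath}
which says that $h - h \circ \tau_t$ is concave. For an admissible $\mathcal{G}$, define functions on the sets $G_t^n$ by $U_T = h$ and
\begin{displaymath}
U_t = h - h \circ \tau_t + (P_{t+1}U_{t+1}) \circ \tau_t \qquad (t < T).
\end{displaymath}
By Lemma \ref{lem_concave} and backward induction, all the $U_t$ and $P_tU_t$ are symmetric and separately concave. For any posterior process that stays on these grids, telescoping gives
\begin{multline}\label{eq_tele}
\sum_{t \leq T} J_t = h(p(1)) - P_1U_1(p(1)) \\
+ \sum_{t \leq T} E\big[P_tU_t(\xi(t)) - U_t(\zeta(t))\big].
\end{multline}
Since $\zeta(t)$ is settled, $U_t(\zeta(t)) = P_tU_t(\zeta(t))$. By Jensen's inequality, the value of $P_tU_t$ is a bounded supermartingale during slot $t$. So every term of the last sum in (\ref{eq_tele}) is nonnegative. For the pivot rule every term is zero. Thus $\sum_t J_t \geq \sum_t J_t^{\mathcal{G}}$.

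A posterior process with finitely many possible states stays on admissible grids that are as fine as we please. By Lemma \ref{lem_eval}, it satisfies
\begin{equation}\label{eq_single}
\sum_{t \leq T} J_t \geq \sum_{t \leq T} r_t.
\end{equation}

\textit{Lower bound.} Take any strategy. Let $B_t$ be its transcript in slot $t$, and $B^t = (B_1, \ldots, B_t)$. Let $\X_m(t)$ be the $n$ measurements with stream index $m$ in slot $t$, and let $\X_m$ be their whole history. The complete transcripts form a prefix-free set, and the $\X_m$ are independent. So the expected number of bits is at least
\begin{equation}\label{eq_info}
H(B^T) \geq \sum_m I(\X_m; B^T) \geq \sum_{m,t} I(\X_m(t); B_t \mid B^{t-1}).
\end{equation}
Fix $m$, and follow the posterior probabilities of the coordinates of $\X_m(t)$ as the bits are sent. Each partial transcript corresponds to a product set. Hence the nodes remain conditionally independent, and a bit changes only the coordinate of its sender. The state at the end of slot $t$ is settled, since the transcript determines the function. Also $B^t$ depends only on measurements up to slot $t$, so the Markov property gives $\xi(t+1) = \tau_t(\zeta(t))$. We thus have a posterior process with finitely many states, and $I(\X_m(t); B_t \mid B^{t-1}) = J_t$. Now (\ref{eq_single}) and (\ref{eq_info}) give $C_N(T) \geq N \sum_t r_t$.

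\textit{Achievability.} We use the strong functional representation lemma \cite{LEG}. For any joint distribution of finite random variables $(A,M)$, there are a random variable $Z$ independent of $A$ and a function $\psi$ such that $(A, \psi(A,Z))$ has that distribution and
\begin{displaymath}
H(\psi(A,Z) \mid Z) \leq I(A;M) + \log_2(I(A;M) + 1) + 4.
\end{displaymath}

Fix $\epsilon > 0$. By Lemma \ref{lem_eval}, choose $\mathcal{G}$ with $\sum_t J_t^{\mathcal{G}} < \sum_t r_t + \epsilon$. Truncate the pivot rule as follows: if a slot is not settled after $L$ steps, all nodes reveal their current measurements. For large $L$ the truncated rule still has $\sum_t J_t < \sum_t r_t + \epsilon$.

Consider $N$ independent copies of this randomized scheme, one for each stream index. Arrange each slot into $(L+1)n$ rounds, in which the nodes take turns. In a round, one node produces the vector $M$ of its messages for the current step, with a blank for each copy in which it is not the speaker. The distribution of $M$ depends only on the node's current block $A$ and on the earlier messages $D$. The sum of $I(A; M \mid D)$ over the rounds of slot $t$ is $NJ_t$.

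Apply the lemma of \cite{LEG} for each round and each value of $D$, using independent public variables $Z$. Send $M$ with a Huffman code for its distribution given $D$ and the corresponding $Z$. The joint distribution of messages and measurements is unchanged. Since $A$ consists of $N$ bits, the round costs at most $I(A;M \mid D) + \log_2(N+1) + 5$ bits on average. The total is $N \sum_t J_t + O(\log N)$, where the implied constant does not depend on $N$.

The outputs are correct with probability one. There are finitely many measurement sequences, and each has positive probability. So for almost every value of the public variables, the outputs are correct on all sequences. Fix such a value whose cost is at most the average. This gives a deterministic strategy, and $\limsup_N C_N(T)/N \leq \sum_t r_t + \epsilon$. $\Box$

\subsection{Consequences}
Suppose that $f_t$ and $\tau_t$ do not depend on $t$, and let $\pi$ be the fixed point of $\tau_t$. For $a \neq \pi$, the backward levels move geometrically away from $\pi$, so $t - t_0$ is constant for large $t$. Also $p(t_0) \to (\pi, \ldots, \pi)$. By bounded convergence, $r_t$ has a limit, which is the optimal long-run rate per slot. It is given by (\ref{eq_rate}), with the levels continued backwards as far as they exist and the experiment started from $(\pi, \ldots, \pi)$. No invariant measure of the posterior process has to be found.

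Two known cases serve as checks. For the parity function, every coordinate at the middle level is queried, and (\ref{eq_rate}) gives the conditional entropy of the current measurements given the previous ones. For the AND of two fair bits in the first slot,
\begin{displaymath}
Q_1(a) = \frac{3}{4(1-a)} \ \ (a \leq \tfrac12), \qquad Q_1(a) = \frac{1+a}{4a^2} \ \ (a \geq \tfrac12).
\end{displaymath}
Hence $r_1 = 1 + \frac14 \log_2 e \approx 1.361$, the value in \cite{MI}. The strategy conjectured in \cite{KK}, in which the first speaker sends its whole block, has rate $1.5$ here. So that conjecture selects the right speaker, but the speaker should reveal only a little before the ranks are compared again.

\section{Concluding remarks}
The rank rule for threshold functions extends to measurements with memory when the dynamics treat all nodes alike. For a single stream, with a fixed threshold, an ordered initial distribution and persistent dynamics, it becomes a self-organizing list that is optimal without knowledge of the parameters. For blocks at independent nodes with common transition probabilities, its small-step form gives the exact zero-delay rate of every sequence of symmetric functions.

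We have not solved the case of nodes with different dynamics, where our last example shows that exploration can pay. Nor have we solved the block problem for dependent nodes, or the problem in which the outputs may be delayed so that nodes can code across time.

\appendix
\subsection{Proof of Lemma \ref{lem_ineq}}\label{app_ineq}
The function $\Wb_T$ has all four properties. Property (a) is clearly inherited at each step of the recursion. We check the others by backward induction.

\textit{From $W_{t+1}$ to $\Wb_t$.} Each instance of (c) or (d) says that $F(x,s) \leq F(\sigma x, s+1)$ for all $x$, for a fixed permutation $\sigma$ of the positions. This is preserved because $K_t$ is permutation invariant. For (b), let $j = i+1$, $x_i = 1$ and $x_j = 0$. Invariance gives
\begin{multline*}
\Wb_t(x,s) - \Wb_t(x^{ij},s) = \sum_{y:\, y_i = 1,\, y_j = 0} \big[K_t(x,y) - K_t(x,y^{ij})\big] \\
\times \big[W_{t+1}(y,s) - W_{t+1}(y^{ij},s)\big].
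\end{multline*}
The first factor is nonnegative and the second is nonpositive.

\textit{From $\Wb_t$ to $W_t$.} Reversing and complementing all words exchanges $\theta$ with $\tb$, (\ref{eq_high}) with (\ref{eq_low}), and (c) with (d), and it preserves (b). So it suffices to check (b), (c) and (d) for words with at least $\theta$ ones.

For (b), let $x = u10v$ and $x' = u01v$. If $|u| \leq \theta - 2$, the two words have the same $c$ and $\Phi$. If $|u| \geq \theta$, they have the same $c$, and their images under $\Phi$ differ by the same exchange, so (b) for $\Wb_t$ applies. If $|u| = \theta - 1$ and $u$ has $z$ zeros, then
\begin{align*}
W_t(x,s) &= \Wb_t(1^\theta 0\, v\, 0^z,\ s + \theta + z), \\
W_t(x',s) &= \Wb_t(1^\theta v\, 0^{z+1},\ s + \theta + z + 1),
\end{align*}
and (c) for $\Wb_t$ applies.

For (d), the two words differ by a permutation of the first $\theta - 1$ positions. They have the same $c$ and $\Phi$, so (a) applies.

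For (c) with $b = 1$, use (b) for $W_t$ repeatedly, and then (a). For $b = 0$, let $x = u0vw$ and $x' = uv0w$, and consider where the $\theta$th one lies. If it lies in $w$, the words have the same $c$ and $\Phi$, and (a) applies. If it lies in $u$, they have the same $c$. Their images differ by the same backward move, made behind the prefix $1^\theta$, so (c) for $\Wb_t$ applies. Otherwise write $v = v_1v_2$, where $v_1$ ends with the $\theta$th one, and let $uv_1$ have $z$ zeros. Then
\begin{align*}
W_t(x,s) &= \Wb_t(1^\theta v_2\, w\, 0^{z+1},\ s + \theta + z + 1), \\
W_t(x',s+1) &= \Wb_t(1^\theta v_2\, 0\, w\, 0^{z},\ s + \theta + z + 1).
\end{align*}
The first is at most the second, by repeated use of (b) for $\Wb_t$. $\Box$

\subsection{Proof of Lemma \ref{lem_order}}\label{app_order}
We use three facts about the relation $i \succeq j$. It holds if $X_i = 1$ almost surely, or if $X_j = 0$ almost surely. It is preserved by conditioning on coordinates other than $i$ and $j$. It is also preserved by a persistent kernel $K$. Indeed, if $\nu = \mu K$, $y_i = 1$ and $y_j = 0$, then permutation invariance gives
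\begin{multline}\label{eq_comp}
\nu(y) - \nu(y^{ij}) = \sum_{x:\, x_i = 1,\, x_j = 0} \big[\mu(x) - \mu(x^{ij})\big] \\
\times \big[K(x,y) - K(x,y^{ij})\big] \geq 0.
\end{multline}

Let $s_l \leq t$ be the slot in which node $l$ was last polled, with $s_l = 0$ if it has never been polled. The strategy is deterministic, so the record of the polls is exactly the event that $X_l(1), \ldots, X_l(s_l)$ take given values for every $l$. Let $\mu_r$ be the distribution of $\X(r)$ given the part of this event that concerns slots up to $r$. Then $\mu_1$ is the initial distribution conditioned on the coordinates with $s_l \geq 1$. By the Markov property, $\mu_{r+1}$ is $\mu_r K_r$ conditioned on the coordinates with $s_l \geq r+1$. The distribution in the lemma is $\mu_t$.

Let $i$ precede $j$, and put $r = \max(s_i, s_j)$. If $r = 0$, then $i < j$, and $i \succeq j$ under the initial distribution. Otherwise the latest poll of either node fixed their relative order. It found $X_i(r) = 1$ or $X_j(r) = 0$, so $i \succeq j$ under $\mu_r$. In both cases the remaining operations are persistent kernels and conditioning on other nodes. Hence $i \succeq j$ under $\mu_t$. $\Box$

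\subsection{Proof of Lemma \ref{lem_poll}}\label{app_poll}
The earlier polls determine $k$, $z$, $s$ and the node $i$ that is polled next. Abbreviate $\Psi(y,k,z,s)$ to $\Psi(y)$. Let $b$ be the value of node $i$, let $y'$ be $y$ with this entry deleted, and let $\Psi^+$ be the value of $\Psi$ after the poll.

On the event $\mathcal{A} = \{k + |y| \geq \theta\}$ we claim that
\begin{equation}\label{eq_front}
\Psi^+ \geq \Psi(by').
\end{equation}
If $b = 1$, both sides involve the word $1^{k+1} y' 0^z$. Also $s + 1 - \min(k+1, \theta) \geq s - \min(k, \theta)$, so (a) of Lemma \ref{lem_ineq} applies. If $b = 0$, put $s' = s - \min(k, \theta)$. Then (\ref{eq_front}) reads
\begin{displaymath}
W_t(1^k y' 0^{z+1},\ s' + 1) \geq W_t(1^k 0\, y' 0^z,\ s').
\end{displaymath}
For $k < \theta$ this is an equality, by (\ref{eq_high}). For $k \geq \theta$ it is (c).

Next, $by'$ is obtained from $y$ by moving node $i$ forward past the unpolled nodes $j$ that precede it, one at a time. Let $\mu$ be the conditional distribution of $\X(t)$. By Lemma \ref{lem_order}, $j \succeq i$ for each such $j$. Pair every $x \in \mathcal{A}$ having $x_j = 1$ and $x_i = 0$ with $x^{ij}$, which is also in $\mathcal{A}$. The exchange of $i$ and $j$ then changes the expectation of $\Psi 1_{\mathcal{A}}$ by a sum of terms
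\begin{displaymath}
\big[\mu(x) - \mu(x^{ij})\big]\big[\Psi(u01v) - \Psi(u10v)\big],
\end{displaymath}
each nonnegative by (b). Together with (\ref{eq_front}), this gives $E[\Psi^+ 1_{\mathcal{A}}] \geq E[\Psi(y) 1_{\mathcal{A}}]$.

On the complement of $\mathcal{A}$ the mirror argument applies. It shows that $\Psi^+ \geq \Psi(y'b)$, using (d), and then moves node $i$ backward. Adding the two inequalities proves the lemma. $\Box$

\subsection{Proof of Lemma \ref{lem_concave}}\label{app_concave}
Regard a state as a multiset of $n$ particles on the grid. The pivot rule is a Markov chain on multisets, so $V = P_tU$ is symmetric. For an occupied interior grid point $g$, let $\mathsf{M}_gV(x)$ be the expected value of $V$ after one particle at $g$ takes a martingale step to $g^-$ or $g^+$. If $g \neq g'$ are both occupied, then $\mathsf{M}_g\mathsf{M}_{g'}V(x) = \mathsf{M}_{g'}\mathsf{M}_gV(x)$.

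Fix an interior $g$, and put $\Delta = V - \mathsf{M}_gV$ on the states in which $g$ is occupied. Separate concavity is the statement that $\Delta \geq 0$ for every $g$. There are three cases.

If $x$ is settled, it remains settled after any step. So $\Delta(x) = U(x) - \mathsf{M}_gU(x) \geq 0$.

If the pivot of $x$ is $g$, then $\Delta(x) = 0$ by the definition of $V$.

Suppose the pivot is $g' \neq g$, and the smallest open jump is $\theta$. A particle that leaves $g$ may reach $g'$, but cannot cross it. So after its step the $\theta$th largest coordinate is still $g'$. Jumps that were not open stay that way, and hence the pivot is still $g'$. Thus $V = \mathsf{M}_{g'}V$ holds at $x$ and at both states reached by the step from $g$. It follows that
\begin{displaymath}
\Delta(x) = \mathsf{M}_{g'}V(x) - \mathsf{M}_g\mathsf{M}_{g'}V(x) = \mathsf{M}_{g'}\Delta(x).
\end{displaymath}

Run the pivot rule from $x$ until one of the first two cases occurs. This happens almost surely, and $g$ stays occupied until then. By the third case, $\Delta$ is a bounded martingale along the way. Its final value is nonnegative, so $\Delta(x) \geq 0$. $\Box$

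\subsection{Proof of Lemma \ref{lem_eval}}\label{app_eval}
Let $\xi$ and $\zeta$ be the states of the pivot rule on $\mathcal{G}$. A coordinate $x$ is rounded to $a$ with probability
\begin{displaymath}
\rho_a(x) = \min\Big\{\frac{x}{a}, \frac{1-x}{1-a}\Big\},
\end{displaymath}
and direct integration gives $h(x) = \log_2 e \int_0^1 \rho_a(x)\, da$. Hence $J_t^{\mathcal{G}} = \log_2 e \int_0^1 Q_t^{\mathcal{G}}(a)\, da$, where
\begin{displaymath}
Q_t^{\mathcal{G}}(a) = E \sum_i \big[\rho_a(\xi_i(t)) - \rho_a(\zeta_i(t))\big].
\end{displaymath}
We first show that $Q_t^{\mathcal{G}}(a) = Q_t(a)$ for every interior $a \in G_t$.

By admissibility, $a_s \in G_s$ for $t_0 \leq s \leq t$. We claim that the roundings of $\xi(s)$ and $\zeta(s)$ at level $a_s$ have the same distributions, as multisets, as the states of the experiment after steps 1 and 2 respectively. This suffices, since the number of queries is the decrease in the number of coordinates equal to $a_s$. We prove the claim by induction.

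\textit{The start.} If $t_0 = 1$, then $\xi(1) = p(1)$. Otherwise the range of $\tau_{t_0 - 1}$ lies within $[0, a_{t_0}]$ or within $[a_{t_0}, 1]$. On that interval, the probability of each rounded vector is affine in each coordinate of the state. The nodes are independent, both with and without conditioning on the messages. So for every set $S$ of nodes,
\begin{displaymath}
E \prod_{i \in S} \xi_i(t_0) = \prod_{i \in S} p_i(t_0).
\end{displaymath}
Thus the roundings of $\xi(t_0)$ and of $p(t_0)$ have the same distribution.

\textit{Within slot $s$.} Let $u$ be a symmetric function on $\{0, a_s, 1\}^n$, and let $v(y)$ be the expected value of $u$ after step 2 is run from $y$. Let $\tilde{u}(x)$ and $\tilde{v}(x)$ be the expectations of $u$ and $v$ at the rounding of $x$. We must show that $E\,\tilde{u}(\zeta(s)) = E\,\tilde{v}(\xi(s))$. Rounding keeps a settled state settled, so $\tilde{u}(\zeta(s)) = \tilde{v}(\zeta(s))$. It remains to see that $\tilde{v}$ is a martingale under the pivot rule.

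In each coordinate, $\tilde{v}$ is affine on $[0, a_s]$ and on $[a_s, 1]$. If the pivot is not $a_s$, the step stays inside one of these intervals, because $a_s \in G_s$. Suppose the pivot is $a_s$, with jump $\theta$ and speaker $i$. No coordinate crosses $a_s$ when it is rounded. So every possible rounding $y$ has $\theta$th largest coordinate $a_s$, and is not settled. By symmetry, step 2 may begin by querying $i$. Therefore
\begin{displaymath}
v(y) = a_s\, v(y^{i \to 1}) + (1 - a_s)\, v(y^{i \to 0}),
\end{displaymath}
where $y^{i \to b}$ is $y$ with coordinate $i$ set to $b$. So, with the other coordinates fixed, $\tilde{v}$ is affine in coordinate $i$ on all of $[0,1]$. In both cases the step preserves the expectation of $\tilde{v}$.

\textit{Between slots.} Round $\tau_s(x)$ at level $a_{s+1} = \tau_s(a_s)$. The probabilities of the three outcomes are affine in $x$ on $[0, a_s]$ and on $[a_s, 1]$. So they are unchanged if $x$ is first rounded at level $a_s$. Applying this independently to each coordinate carries the claim from $\zeta(s)$ to $\xi(s+1)$, and completes the induction.

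Finally, let $\eta = \sqrt{\delta}$. On $[\eta, 1 - \eta]$ the map $a \mapsto \rho_a(x)$ is Lipschitz with constant $1/\eta$, so $Q_t^{\mathcal{G}}$ is Lipschitz with constant $2n/\eta$. The same holds for $Q_t$, since any two levels lie in the $t$th grid of some admissible family. The two functions agree at interior points of $G_t$. Hence they differ by at most $4n\delta/\eta$ on $[2\eta, 1 - 2\eta]$. Both take values in $[0,n]$, the first because $\rho_a$ is concave. Their integrals therefore differ by at most $4n\delta/\eta + 4n\eta = 8n\sqrt{\delta}$. $\Box$

\begin{thebibliography}{99}
\bibitem{KK} H. Kowshik and P. R. Kumar, ``Optimal ordering of transmissions for computing Boolean threshold functions,'' in \textit{Proc. IEEE ISIT}, 2010. arXiv:1004.5571.
\bibitem{GK} A. Giridhar and P. R. Kumar, ``Computing and communicating functions over sensor networks,'' \textit{IEEE J. Sel. Areas Commun.}, vol. 23, 2005.
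\bibitem{BenDov} Y. Ben-Dov, ``Optimal testing procedures for special structures of coherent systems,'' \textit{Management Science}, vol. 27, 1981.
\bibitem{SB} S. Salloum and M. A. Breuer, ``An optimum testing algorithm for some symmetric coherent systems,'' \textit{J. Math. Anal. Appl.}, vol. 101, 1984.
\bibitem{BU} E. Boros and T. \"Unl\"uyurt, ``Diagnosing double regular systems,'' \textit{Ann. Math. Artif. Intell.}, vol. 26, 1999.
\bibitem{Unl} T. \"Unl\"uyurt, ``Sequential testing problem: A follow-up review,'' arXiv:2511.15742, 2025.
\bibitem{FLT} U. Feige, L. Lov\'asz and P. Tetali, ``Approximating min sum set cover,'' \textit{Algorithmica}, vol. 40, 2004.
\bibitem{Semi} ``Semi-bandit learning for $k$-of-$n$ sequential testing,'' arXiv:2612.22510, 2026.
\bibitem{ZKL} Q. Zhao, B. Krishnamachari and K. Liu, ``On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance,'' \textit{IEEE Trans. Wireless Commun.}, vol. 7, 2008.
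\bibitem{Ahmad} S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \textit{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{HPS} M. Hollander, F. Proschan and J. Sethuraman, ``Functions decreasing in transposition and their applications in ranking problems,'' \textit{Ann. Statist.}, vol. 5, 1977.
\bibitem{KK2} H. Kowshik and P. R. Kumar, ``Optimal computation of symmetric Boolean functions in collocated networks,'' \textit{IEEE J. Sel. Areas Commun.}, vol. 31, 2013. arXiv:1105.1242.
\bibitem{MI} N. Ma and P. Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' \textit{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{MIG} N. Ma, P. Ishwar and P. Gupta, ``Interactive source coding for function computation in collocated networks,'' \textit{IEEE Trans. Inf. Theory}, vol. 58, 2012.
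\bibitem{BGPW} M. Braverman, A. Garg, D. Pankratov and O. Weinstein, ``From information to exact communication,'' in \textit{Proc. ACM STOC}, 2013.
\bibitem{FHLY} Y. Filmus, H. Hatami, Y. Li and S. You, ``Information complexity of the AND function in the two-party and multi-party settings,'' \textit{Algorithmica}, vol. 81, 2019.
\bibitem{JWW} S. Jacka, J. Warren and P. Windridge, ``Minimizing the time to a decision,'' \textit{Ann. Appl. Probab.}, vol. 21, 2011.
\bibitem{Gross} R. Gross, ``Noise sensitivity from fractional query algorithms and the axis-aligned Laplacian,'' arXiv:2201.10350, 2022.
\bibitem{DF} P. Diaconis and W. Fulton, ``A growth model, a game, an algebra, Lagrange inversion, and characteristic classes,'' \textit{Rend. Sem. Mat. Univ. Politec. Torino}, vol. 49, 1991.
\bibitem{VB} H. Viswanathan and T. Berger, ``Sequential coding of correlated sources,'' \textit{IEEE Trans. Inf. Theory}, vol. 46, 2000.
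\bibitem{LEG} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \textit{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\end{thebibliography}
\end{document}
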